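# Learning Intersections of Halfspaces from Corrupted Logconcave Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an intersection of $k$ halfspaces through the mean of an unknown logconcave distribution in $\mathbf R^n$ can be learned to error $\epsilon$ in time
$$l^{O(l)}\,\mathrm{poly}(n,k,1/\epsilon),$$
where $l$ is the dimension spanned by the normals, even when an adversary rewrites part of the sample, points as well as labels. Rewriting a fraction $\eta$ costs error $k\eta\,(l\log(1/\eta))^{O(l)}$, independently of $n$. Vempala's algorithm needs clean examples and time $(nkl/\epsilon)^{O(l)}$. Our method also handles random classification noise and arbitrary convex cones. We prove that, for statistical query algorithms, the factor $l^{O(l)}$ is necessary both in the running time and in the error.

**Key Words and Phrases:** Intersections of halfspaces, logconcave distributions, nasty noise, statistical queries

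## 1. Introduction

An unknown polyhedron $P\subseteq\mathbf R^n$ labels random points positive or negative according to whether they belong to it, and the learner must predict the labels of new points. We consider this problem when some of the examples cannot be trusted.

Without assumptions on the distribution, the best algorithms known take time exponential in $\sqrt n$, even on clean data [Alman et al. 2026; Patel and Vempala 2026]. Much more is possible for structured distributions. Baum [1990] learned two homogeneous halfspaces under symmetric distributions, and Klivans et al. [2009] did so under logconcave ones. Blum and Kannan [1997] learned any fixed number of halfspaces over the ball. Vempala [2010a] treated every logconcave distribution, provided that the $k$ bounding hyperplanes contain its mean. His algorithm takes time $(nkl/\epsilon)^{O(l)}$, where $l$ is the dimension of the span of the normals. It works with the conical hull of the positive examples, which one mislabeled point can spoil.

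Noise-tolerant algorithms came later. Awasthi et al. [2017] handle one homogeneous halfspace under logconcave distributions. For Gaussian examples, Diakonikolas et al. [2018] tolerate the corruption of an $\eta$ fraction of the sample, with error about $\mathrm{poly}(k)\eta^{1/11}+\epsilon$ in time $\mathrm{poly}(nk/\epsilon)+(k/\epsilon)^{O(k^2)}$. When only the labels of Gaussian examples are corrupted, Diakonikolas et al. [2025] reach error $k\tilde O(\eta)+\epsilon$ in time $\mathrm{poly}(n)2^{\mathrm{poly}(k/\epsilon)}$. Polynomial regression can be made robust [Klivans et al. 2025], but its exponent of $n$ grows with $k$ and $1/\epsilon$.

We keep Vempala's setting and the size of his hypothesis, and obtain the following.

— Points and labels may both be corrupted. For fixed $l$, the error is nearly linear in $\eta$ and does not depend on $n$.

— The exponents of $n$, $k$ and $1/\epsilon$ are absolute constants.

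— The remaining factor $l^{O(l)}$ is optimal in the statistical query model.

Here is the idea. Let $w$ be one of the normals, and suppose we know a small subspace $U$ within distance $\theta$ of it. We look for weights on the positive examples such that the weighted mean is very short and its projection to $U$ is at a prescribed point, nearly on the hyperplane of $w$. Then $w\cdot x$ has mean much smaller than $\theta$. It is also nonnegative except at corrupted points, so a bound on fourth moments forces its second moment to be much smaller than $\theta^2$. Yet there are such weights, carried by the examples near the apex of $P$, with large second moments in all directions orthogonal to the normals. Maximizing a determinant therefore exposes an $l$-dimensional subspace within $\theta/2$ of $w$. Guessing a new prescribed point at each scale would cost $\epsilon^{-\Omega(l)}$. Instead, one Gaussian vector, revealed gradually, supplies all of them.

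A sample is *$\eta$-corrupted* if an adversary, after seeing independent correctly labeled examples, has replaced at most an $\eta$ fraction of them by arbitrary labeled points [Bshouty et al. 2002]. Error is always measured on the clean distribution.

**THEOREM 1.** *There is an absolute constant $C$ such that the following holds. Let $D$ have an unknown logconcave density on $\mathbf R^n$ with mean at the origin. Let $P$ be an intersection of $k$ homogeneous halfspaces whose normals span $l$ dimensions. Suppose that $0<\epsilon,\delta\le 1/3$ and*
$$\eta\le\frac{\epsilon}{k}\Big(2l\ln\frac k\epsilon\Big)^{-Cl}.$$
*From an $\eta$-corrupted sample one can find, with probability at least $1-\delta$, an intersection of $O(k\log(1/\epsilon))$ halfspaces with error at most $\epsilon$. The time and the number of examples are at most*
$$(2l)^{Cl}\Big(\frac{nk}{\epsilon}\ln\frac1\delta\Big)^{C}.$$

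**COROLLARY 1.** *Theorem 1 holds for every closed convex cone that depends only on an $l$-dimensional projection, with $k$ replaced by $((2l)^l/\epsilon)^{O(l)}$.*

**COROLLARY 2.** *Given the covariance of $D$ within a factor of $2$, the algorithm can be run with statistical queries to any labeled distribution within total variation distance $\eta$ of the clean one. The time and the inverse tolerance are $l^{O(l)}\mathrm{poly}(n,k,1/\epsilon)$. In particular, independent label flips of rate $\rho<1/2$ cost only a factor $\mathrm{poly}(1/(1-2\rho))$.*

**THEOREM 2.** *For every integer $a\ge1$ there is $c>0$ such that the following holds for all large odd $l$, with $k=2l-2$. No algorithm making at most $n^a$ statistical queries of tolerance at least $n^{-a}$ attains error $3^{-l}$ with probability $1/2$ on all instances of Theorem 1, in either of these cases:*

*(a) the labels are clean and $n=\lceil l^{cl}\rceil$;*

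*(b) the labels are flipped on a set of probability at most $l^{-cl}$, and $n$ is any integer that is at least $l^{cl}$.*

Part (a) excludes statistical query complexity $l^{o(l)}\mathrm{poly}(n,k,1/\epsilon)$. Part (b) excludes error $l^{o(l)}\mathrm{poly}(k)\,\eta^{\Omega(1)}$ for every such algorithm with a fixed exponent of $n$, whatever its dependence on the other parameters.

The closest result for logconcave distributions is due to Diakonikolas, Kane and Ma [2026]. They learn any function of $k$ halfspaces under adversarial label noise, to error $(1+c)\eta+\epsilon$, in time $n^{O_{k,c}(1)}2^{\mathrm{polylog}_{k,c}(1/\epsilon)}$. Their class is wider and their error is smaller. Theorem 1 allows corrupted points, removes $k$ from the exponent of $n$, and is polynomial in $1/\epsilon$. Already for $\eta=0$, it extends the polynomial-time range of Vempala [2010a] from constant $l$ to $l=O(\log n/\log\log n)$.

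### 1.1. Preliminaries

Let $V$ be the span of the normals. We write $\pi_H$ for orthogonal projection to a subspace $H$, $B_H$ for the unit ball of $H$, and $u^\perp=u-\pi_Vu$. Put $P_1=P\cap B_V$. Volumes of subsets of $V$ are $l$-dimensional. A unit vector $w\in V$ is *valid* if $w\cdot x\ge0$ on $P$. Time counts arithmetic operations; the scaling in Theorem 4 also depends polynomially on the bit length of the examples.

**LEMMA 1** [Lovász and Vempala 2007, Section 5]. *Marginals of logconcave distributions, and their restrictions to convex sets, are logconcave. Moreover:*

*(a) A logconcave random vector $Y$ satisfies $\Pr(\|Y\|> t\,(\mathsf E\|Y\|^2)^{1/2})\le e^{1-t}$.*

*(b) An isotropic logconcave density on $\mathbf R^d$ is at most $2^{8d}d^{d/2}$, and is at least $2^{-8d}$ on the ball of radius $1/9$.*

**THEOREM 3** [Storozhenko 2026]. *There is an absolute constant $C_1$ such that, for every logconcave $Y$ with mean zero and covariance $\Sigma$, the polynomial $C_1(u^T\Sigma u)^2-\mathsf E(u\cdot Y)^4$ is a sum of squares in $u$.*

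**THEOREM 4** [Kothari et al. 2018]. *For a distribution with this property, and $\eta$ below an absolute constant, an $\eta$-corrupted sample of size $\mathrm{poly}(n)$ yields in polynomial time, with probability $0.99$, a matrix between $\Sigma/2$ and $2\Sigma$.*

After a linear change of coordinates we may therefore assume that the covariance of $D$ lies between $100I$ and $400I$.

All parameters are functions of one number $\alpha\le1/4$. For a large absolute constant $C_0$, set
$$R=(C_0\,l\ln(1/\alpha))^2,\qquad\lambda=R^{-10},\qquad\mu=\alpha R^{-13l},\qquad\eta=\alpha R^{-27l}.$$
We analyze this noise rate, which covers all smaller ones, and choose $\alpha$ at the end. Note that $R\ge100\sqrt l\,\ln(e/\mu)$. Lemma 1 gives two facts.

(D1) Every marginal of $D$ of dimension at most $l+2$ has density at most $R^l$ everywhere, and at least $R^{-l}$ on the unit ball.

(D2) If $\dim H\le l$, then $\Pr(\|\pi_Hx\|>R)\le\alpha/2$.

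## 2. The Algorithm

Let $\Phi(x)$ be the vector of monomials of degree at most four. We identify a linear functional $L$ on polynomials of degree at most four with the vector $L(\Phi)$, and write $\|p\|$ for the Euclidean norm of the coefficients of $p$. Let $X$ consist of the positively labeled points in a corrupted sample of size $m$. Define
$$\mathcal Z=\Big\{\frac1m\sum_{x\in X}q_x\Phi(x):0\le q_x\le1\Big\},\qquad\mathcal L=\mathcal Z+\eta\,\mathcal Q+\eta^5\mathcal B.$$
Here $\mathcal B$ is the unit ball, and $\mathcal Q$ is the set of functionals $L$ that are nonnegative on squares and have $L(1)\le1$. The second summand stands in for deleted examples, and the third for sampling error.

Given a positive definite matrix $A$, a subspace $U$ and a point $z\in U$, call a matrix $0\preceq B'\preceq I$ *admissible* if there is $L$ with $L(1)=1$ and $\mu L\in\mathcal L$ such that

(A1) $\pi_UL(x)=z$ and $\|L(x)\|\le\lambda R$;

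(A2) $R^5(u^TAu)^2-L((u\cdot x)^4)$ is a sum of squares in $u$;

(A3) $B'\preceq R^2L(xx^T)$.

These are semidefinite constraints. Write $\|u\|_A=(u^TAu)^{1/2}$ and $\beta=3R^{3l}\alpha$.

> **Apex**
>
> (1) **Scale** the sample using Theorem 4.
>
> (2) **Locate.** Repeat $\lceil\ln(100k)/\mu\rceil$ times. Draw $g\sim N(0,I_n)$, and set $A=I$ and $U=\{0\}$. For $\theta=1,\frac12,\frac14,\dots$, as long as $\theta\ge\alpha2^{-l}/R$:
>
> (a) Set $z=\lambda\pi_Ug$ and $B=(\theta^2/R)I$.
>
> (b) Maximize $\mathrm{tr}(B^{-1}B')$ over admissible $B'$, to within $1$. Abandon this $g$ if the program is infeasible. If the value found is at least $n+1$, replace $B$ by $(1-t)B+tB'$, where $t=1/(4n^2)$, and repeat (b).
>
> (c) Set $A=(l+3)B$. Let $E$ be spanned by eigenvectors for the $l$ smallest eigenvalues of $A$, and replace $U$ by $U+E$.
>
> (d) Record as *candidates* the points of a $(\lambda\theta/2)$-net of $\{u\in E:\|u\|_A\le\theta/2\}$ in the norm $\|\cdot\|_A$.
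>
> (3) **Cover.** Say that $u$ *rejects* $x$ if $u\cdot x<0$. Discard the candidates that reject more than $\beta m$ positive examples. Choose $k'=\lceil k\ln(2/\epsilon)\rceil$ of the others greedily, each rejecting as many remaining negative examples as possible.
>
> (4) **Output** the intersection of their halfspaces or the empty set, whichever makes fewer mistakes on the sample.

An update in (b) multiplies $\det B$ by at least $(1-t)^n(1+t(n+1))\ge1+t/2$. Since $B\preceq I$, a round has $O(n^3\log(R/\theta))$ updates. A grid gives a net of size $R^{O(l)}$ in (d).

We may delete all examples outside a ball of radius $\mathrm{poly}(n/\eta)$, counting the few clean ones lost as part of the corruption. We may also require $\|L\|\le\mathrm{poly}(n/\eta)$, as the feasible solution constructed below satisfies this. We solve each program by the ellipsoid method [Grötschel et al. 1988], relaxing the constraints other than $0\preceq B'\preceq I$ by a small inverse polynomial. The proof of Lemma 4 leaves room for this. With $m=\mathrm{poly}(n,k,1/\eta)$, the total time is $\mathrm{poly}(n,k,1/\eta)$.

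Several ingredients are borrowed. The use of mass near the apex comes from Vempala [2010a], and the detection of normals by small variance from Vempala [2010b]. Certified moment bounds are a standard defense against outliers [Kothari et al. 2018]. Step (b) is the determinant update familiar from the rounding of polytopes [Khachiyan 1996].

## 3. Analysis

We first establish the two properties of $\mathcal L$ that we use. Next we construct weights near the apex and show that Step 2 approximates every normal. Then we bound the error.

### 3.1. Reweighting a Corrupted Sample

**LEMMA 2.** *For a large enough $m=\mathrm{poly}(n/\eta)$, with probability $0.99$ over the clean sample, the following hold for every corruption.*

*(a) $\int q\Phi\,dD\in\mathcal L$ for every measurable $q$ with $0\le q\le\mathbf 1_P$.*

*(b) Let $w$ be valid and $p(x)=\phi(w\cdot x)$, where $\phi$ is a quartic with $\phi\le1$ on $\mathbf R$ and $\phi\le0$ on $[0,\infty)$. Then $L(p)\le2\eta+\eta^5\|p\|$ for all $L\in\mathcal L$.*

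PROOF. The vectors in (a) form a convex set with support function $p\mapsto\mathsf E[\mathbf 1_P\,p_+]$. Let $\mathcal Z_0$ be defined like $\mathcal Z$, but from the clean sample. Its support function is the corresponding empirical mean. By symmetrization and contraction, the expected supremum of the difference over $\|p\|\le1$ is at most $2(\mathsf E\|\Phi\|^2/m)^{1/2}=O(n^2/\sqrt m)$. So with probability $0.99$ these vectors lie in $\mathcal Z_0+\eta^5\mathcal B$.

The scaling in Step 1 depends on the sample. It differs from a fixed isotropic scaling by a map of norm at most $20$, which changes this estimate only by a constant factor. The deleted points contribute an element of $\eta\mathcal Q$, so $\mathcal Z_0\subseteq\mathcal Z+\eta\mathcal Q$. This proves (a).

For (b), clean positive points have $p\le0$ and the others have $p\le1$, so $\mathcal Z$ contributes at most $\eta$. The nonnegative univariate polynomial $1-\phi$ is a sum of squares, so $\eta\mathcal Q$ also contributes at most $\eta$. □

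### 3.2. Examples near the Apex

Assume that $\mathrm{vol}(P_1)>\alpha$. For a valid $w$, choose $\tau=\tau(w)$ so that the slab
$$S=S(w)=\{v\in P_1:w\cdot v\le\tau\}$$
has volume $\alpha$. Then $\alpha2^{-l}\le\tau\le1$. Since $P$ is a cone,
$$\mathrm{vol}\{v\in P_1:w\cdot v\le s\tau\}\le\mathrm{vol}(sS)=s^l\alpha\qquad(s\ge1).\tag{1}$$

By John's theorem there are $y\in V$ and a centered ellipsoid $\mathcal E\subseteq B_V$ with
$$y+4\mathcal E\subseteq S\subseteq y+4l\mathcal E.$$
Thus $\mathrm{vol}(\mathcal E)\ge\alpha(4l)^{-l}$. Also $S\subseteq8l\mathcal E$, because $0\in S$. Let $h(u)=\max_{v\in\mathcal E}u\cdot v$, and define a norm and a matrix by
$$\|u\|_*^2=u^TB^*u=\lambda^2h(u)^2+\|u^\perp\|^2.$$
We have $\pi_{V^\perp}\preceq B^*\preceq I$.

**LEMMA 3.** *Suppose $\pi_Vc\in\lambda(y+\mathcal E)$ and $\|c\|\le1/4$. Then there is a convex set $G\subseteq P$ with $D(G)\ge\mu$ such that $D$ conditioned on $G$ has mean $c$, and its second moment matrix $\Sigma_G$ satisfies*
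$$R^{-2}B^*\preceq\Sigma_G\preceq R^2B^*.$$

PROOF. Let $\Gamma=\{x:\pi_Vx\in\lambda S\}\subseteq P$. We claim that, for all $\xi$ and all $u\ne0$,
$$D\{x\in\Gamma:\ \xi\cdot(x-c)\ge0,\ |u\cdot(x-c)|\ge\|u\|_*/4\}\ge\mu.\tag{2}$$
Let $H$ be the span of $\xi^\perp$ and $u^\perp$. The set of $v\in\lambda\mathcal E+\frac12B_H$ with $u\cdot v\ge\|u\|_*/4$ contains a translate of $\frac\lambda4\mathcal E+\frac18B_H$. Replace $v$ by $-v$ whenever $\xi\cdot v<0$; this preserves the volume. After translation by $\pi_{V+H}c$, the resulting set lies in $B_{V+H}$ and projects into $\lambda S$. By (D1), its probability is at least $R^{-l}(\lambda/4)^l\mathrm{vol}(\mathcal E)/64\ge\mu$. This proves (2).

We now realize $c$ as the centroid of a cap, as in zonoid trimming [Koshevoy and Mosler 1997]. The function
$$F(\xi)=\int_\Gamma(1+\xi\cdot(x-c))_+\,dD$$
is convex and differentiable. By (2) with $u=\xi$, it is at least $\mu\|\xi\|_*/4$, so it has a minimizer $\xi$. Put $G=\{x\in\Gamma:1+\xi\cdot(x-c)\ge0\}$. The equation $\nabla F(\xi)=0$ says that $G$ has centroid $c$, and (2) gives $D(G)\ge\mu$.

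By (2) and Lemma 1(a), the conditional standard deviation of $u\cdot x$ is at least $\|u\|_*/(4\ln(e/\mu))\ge\|u\|_*/R$. This is the lower bound.

For the upper bound, $|u\cdot\pi_Vx|\le8l\lambda h(u)$ on $G$. The conditional probability that $|u^\perp\cdot x|>20t\|u^\perp\|$ is at most $e^{1-t}/\mu$. Hence
$$(u^T\Sigma_Gu)^{1/2}\le8l\lambda h(u)+20(\ln(e/\mu)+2)\|u^\perp\|\le R\|u\|_*.\qquad\square$$

### 3.3. Locating a Normal

Say that $u$ *fits* $w$ if
$$|(u-w)\cdot v|\le\tau/2\ \text{ for all }v\in S,\qquad\text{and}\qquad\|u^\perp\|\le\tau/2.$$

**LEMMA 4.** *Fix a corrupted sample satisfying Lemma 2, and a valid $w$. With probability at least $\mu$, one repetition of Step 2 records a candidate that fits $w$.*

PROOF. Call $g$ *good* if $\pi_Vg\in y+\mathcal E$ and $\|\pi_{U+V}g\|\le R$ throughout the repetition. The first condition has probability at least $(2\pi)^{-l/2}e^{-1/2}\mathrm{vol}(\mathcal E)\ge2\mu$.

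For the second, list an orthonormal basis of the final $U$ in the order in which it is created, and extend it to a basis of $U+V$. The list has at most $R$ vectors. The algorithm uses only $\pi_Ug$, so each vector is determined by the inner products of $g$ with the earlier ones. These inner products are therefore independent standard Gaussians. The second condition thus fails with probability at most $2^{R/2}e^{-R^2/4}\le\mu$. So $g$ is good with probability at least $\mu$.

Fix a good $g$. Consider the invariant
$$B^*\preceq A,\qquad\|w\|_A\le\theta,\qquad\mathrm{dist}(w,U)\le\theta.\tag{3}$$
It holds initially. We show that a round with $\theta\ge\tau/R$ restores it with $\theta/2$ in place of $\theta$. Put $c=\lambda\pi_{U+V}g$, so that
$$\pi_Uc=z,\qquad\|c\|\le\lambda R,\qquad w\cdot c\le\lambda\tau\le\lambda R\theta.$$

*The matrix $B^*$ is admissible.* Let $L$ be the conditional expectation on the set $G$ of Lemma 3. Then $\mu L\in\mathcal L$ by Lemma 2(a), and (A1) and (A3) hold. Let $\Sigma_0$ be the conditional covariance. The binary form $8s^4+8t^4-(s+t)^4$ is a sum of squares, so by Theorem 3 the same is true of
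$$8(u\cdot c)^4+8C_1(u^T\Sigma_0u)^2-L((u\cdot x)^4).$$
Both $cc^T$ and $\Sigma_0$ are at most $\Sigma_G\preceq R^2A$. Whenever $0\preceq M\preceq M'$, the polynomial $(u^TM'u)^2-(u^TMu)^2$ is a product of two sums of squares. This gives (A2).

*Every admissible $B'$ is small on $w$.* Let $L$ be its witness and put $s=w\cdot x/\theta$. The vector $L(x)-c$ is orthogonal to $U$ and has length at most $2\lambda R$. Hence (3) gives $L(s)\le3\lambda R$, while (A2) gives $L(s^4)\le R^5$. For $a=R^5$, consider
$$p=\frac{s^2-as-s^4/a^2}{2a^2}.$$
This is nonpositive for $s\ge0$. At $s=-at$ it equals $(t^2+t-t^4)/2\le1$. Also $\|p\|\le\theta^{-4}\le\eta^{-4}$. By Lemma 2(b), $L(p)\le3\eta/\mu$. Therefore
$$L(s^2)\le3a\lambda R+\frac{R^5}{a^2}+\frac{6a^2\eta}{\mu}\le10R^{-4}.$$
By (A3), $w^TB'w\le10\theta^2/R^2$. We use only the weaker bound $\theta^2/R$, which survives the relaxation of the constraints. It holds for the initial $B$, and so for every later $B$. The new $A$ thus satisfies $\|w\|_A^2\le(l+3)\theta^2/R\le\theta^2/4$.

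*The new $A$ dominates $B^*$.* When (b) stops, $\mathrm{tr}(B^{-1}B^*)\le n+2$, because $B^*$ is admissible. Since $\mathrm{tr}\,B^*\ge n-l$, the positive semidefinite matrix $(B^*)^{1/2}(B^{-1}-I)(B^*)^{1/2}$ has trace at most $l+2$. Hence
$$(B^*)^{1/2}B^{-1}(B^*)^{1/2}\preceq(l+3)I,$$
which says that $B^*\preceq(l+3)B=A$. In particular $A\succeq\pi_{V^\perp}$, so all but $l$ eigenvalues of $A$ are at least $1$. It follows that $\mathrm{dist}(w,E)\le\|w\|_A\le\theta/2$. This restores (3).

Finally, consider the last round with $\theta\ge\tau/R$, and put $\theta'=\theta/2<\tau/R$. Then $\|w-\pi_Ew\|\le\theta'$ and $\|\pi_Ew\|_A\le\theta'$. Some candidate $u$ satisfies $\|u-\pi_Ew\|_*\le\|u-\pi_Ew\|_A\le\lambda\theta'$. Hence $h(u-w)\le2\theta'$ and $\|u^\perp\|\le2\theta'$. As $S\subseteq8l\mathcal E$ and $R\ge32l$, this $u$ fits $w$. □

### 3.4. Proof of Theorem 1

Put $b=3l$. Say that valid vectors $w_1,\dots,w_k$, with $\tau_i=\tau(w_i)$, *cover* $P$ if every $v\in\partial P\cap B_V$ has $w_i\cdot v\le b\tau_i$ for some $i$. The unit normals of a polyhedral cone cover it.

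**LEMMA 5.** *Suppose $\mathrm{vol}(P_1)>kR^l\alpha$, the vectors $w_1,\dots,w_k$ cover $P$, and $u_i$ fits $w_i$ for each $i$. Then each $u_i$ rejects a part of $P$ of probability at most $2R^{2l}\alpha$. The points outside $P$ that no $u_i$ rejects have probability at most $2kR^{3l}\alpha$.*

PROOF. Scaling a point of $P_1$ into $S(w_i)$ shows that
$$|(u_i-w_i)\cdot v|\le\tfrac12\max(\tau_i,\,w_i\cdot v)\qquad(v\in P_1).\tag{4}$$
For $x\sim D$, put $v=\pi_Vx/R$. By (D1), $v$ has density at most $R^{2l}$. By (D2), for each $i$, outside an event of probability $\alpha$ we have
$$v\in B_V\qquad\text{and}\qquad|u_i\cdot x/R-u_i\cdot v|\le\tau_i/2.$$
If such an $x$ lies in $P$ and is rejected by $u_i$, then (4) forces $v\in S(w_i)$. This proves the first assertion.

For the second, it suffices to show that
$$N=\{v\in B_V\setminus P:\ u_i\cdot v\ge-\tau_i/2\text{ for all }i\}$$
has volume at most $kR^l\alpha$. By (1), there is $o\in P_1$ with $w_i\cdot o\ge8b\tau_i$ for all $i$. By the covering property it is interior to $P$. Put $t_i=8b\tau_i/(w_i\cdot o)\le1$. Let $K_i$ be the union of the segments from $o$ to those $v'\in\partial P\cap B_V$ for which $w_i\cdot v'\le b\tau_i$.

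Each $v\in N$ equals $v'+s(v'-o)$ for some $s\ge0$, some $i$, and such a $v'$. By (4), $u_i\cdot v'\le3b\tau_i/2$ and $u_i\cdot o\ge4b\tau_i/t_i$. Together with $u_i\cdot v\ge-\tau_i/2$, this gives $s\le t_i$. The points arising from index $i$ therefore have volume at most
$$((1+t_i)^l-1)\,\mathrm{vol}(K_i)\le2^lt_i\,\mathrm{vol}(K_i).$$
On the other hand, the points $v'-s(v'-o)$ with $0\le s\le t_i$ fill at least a $t_i$ fraction of $K_i$. They lie in $P_1$ and have inner product at most $9b\tau_i$ with $w_i$. By (1), $t_i\,\mathrm{vol}(K_i)\le(9b)^l\alpha$. Summing over $i$ gives $\mathrm{vol}(N)\le k(18b)^l\alpha\le kR^l\alpha$. □

We now finish the proof. Take $\alpha$ to be the largest power of $1/2$ such that
$$kR^{4l}\alpha\le\epsilon.\tag{5}$$
Then $(k+k')\beta\le\epsilon/10$. By the VC theorem, a polynomial $m$ ensures the following with probability $0.99$: for every intersection of at most $k'$ halfspaces, the rates of false positives and false negatives on the clean sample are within $\eta$ of their probabilities. On the corrupted sample they are then within $2\eta$.

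If $\mathrm{vol}(P_1)\le kR^l\alpha$, then $D(P)\le k\beta$ by (D1) and (D2). In this case the empty set has sample error at most $\epsilon/2$.

Otherwise, by Lemma 4, with probability $0.99$ Step 2 finds a fitting candidate for every $w_i$. By Lemma 5, none of these is discarded, and together they reject all but $k\beta m$ negative examples. The greedy choice therefore leaves at most $k\beta m+(1-1/k)^{k'}m$ negative examples unrejected, and it rejects at most $k'\beta m$ positive ones.

In both cases the output has sample error at most $0.6\epsilon$, and so true error at most $0.7\epsilon$.

To reach confidence $1-\delta$, run the algorithm on $O(\log(1/\delta))$ disjoint blocks and keep the hypothesis with the fewest mistakes on the whole sample. At most a tenth of the blocks receive more than ten times their share of corruptions. So this costs only a constant factor in the noise rate.

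Finally, (5) gives $\ln(1/\alpha)=O(l\ln(2l)+\ln(k/\epsilon))$, and hence
$$\frac1\eta=\frac k\epsilon\Big(2l\ln\frac k\epsilon\Big)^{O(l)}\le(2l)^{O(l)}\Big(\frac k\epsilon\Big)^2.$$
The inequality uses $x^j\le j!\,e^x$. This gives the stated noise rate and complexity. □

### 3.5. Convex Cones and Statistical Queries

PROOF OF COROLLARY 1. The analysis used only (5) and the existence of at most $k$ vectors covering $P$. We find them as in the cap covering of Bárány and Larman [1988]. Put $k=\lceil R^l\alpha^{1/(2l)-1}\rceil$. We may assume that $\mathrm{vol}(P_1)>kR^l\alpha\ge\sqrt\alpha$. Since $\tau(w)P_1\subseteq S(w)$, every valid $w$ then has $\tau(w)\le\alpha^{1/(2l)}$.

Choose a maximal family of valid $w_i$ whose ellipsoids $y_i+\mathcal E_i$ are disjoint. These ellipsoids lie in $P_1$, within distance $\alpha^{1/(2l)}$ of its boundary. That layer has volume at most $l2^l\alpha^{1/(2l)}$, so the family has at most $k$ members.

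Let $v\in\partial P\cap B_V$, and take a valid $w$ with $w\cdot v=0$. Then $v\in S(w)\subseteq y+4l\mathcal E$. By maximality, some point $p\in y+\mathcal E$ lies in some $S(w_i)$. The point $p-(v-p)/(2l)$ lies in $y+4\mathcal E\subseteq P$. Hence $w_i\cdot v\le(2l+1)\,w_i\cdot p\le b\tau_i$, and the family covers $P$.

Condition (5) now follows from $2R^{5l}\alpha^{1/(2l)}\le\epsilon$. This holds with $1/\alpha=((2l)^l/\epsilon)^{O(l)}$. □

PROOF OF COROLLARY 2. Define $\mathcal Z$ from the positive part of the oracle's distribution, truncated as before. Lemma 2 holds as before, with no sampling error. The maximizer of a linear function $p$ over $\mathcal Z$ is the integral of $\Phi\,\mathbf 1_{p>0}$, which statistical queries estimate.

Gilbert's [1966] iteration turns this into the separation routine needed by the ellipsoid method. Given a point $L$ and an accuracy $\iota$, keep an estimate $Z$ of a point of $\mathcal Z$, accurate to $\iota/10$, and put $p=L-Z$. If $\|p\|\le\iota$, accept $L$. Otherwise estimate the maximizer $Z'$ of $p$ to the same accuracy. If $p\cdot(Z'-Z)<\|p\|^2/2$, then $p$ separates $L$ from $\mathcal Z$. If not, moving $Z$ toward $Z'$ decreases $\|p\|^2$ by an inverse polynomial.

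Steps 3 and 4 only estimate probabilities. The last assertion follows from the simulation of Kearns [1998], since label flips do not affect the estimation of the covariance. □

## 4. The Lower Bound

We hide a moment-matching distribution in a random subspace, following Diakonikolas et al. [2017]. Here it must be logconcave, and the moments must match on a whole family of nested cubes. Let $\gamma$ denote the standard Gaussian measure.

**LEMMA 6.** *Fix $d\ge1$. For large $r$, put $b=r^{1/(20d)}$ and $\rho_0=1+\ln r$. There is a symmetric logconcave probability measure $\nu=f\gamma$ on $\mathbf R^r$, with $f\le2$, such that*

*(a) for every $\rho\ge\rho_0$, the measure $\nu$ conditioned on $\|y\|_\infty\le\rho$ has the same moments as $\gamma$ up to degree $2d$;*

*(b) $\nu(\|y\|_\infty\le\rho_0)\ge1/2$ and $\nu(\|y\|_\infty>b/2)\ge e^{-2b^2}$.*

PROOF. Constants in this proof depend on $d$. Let $H=(H_2,H_4,\dots,H_{2d})$ list the even orthonormal Hermite polynomials, and put $u(y)=r^{-1/2}\sum_iH(y_i)\in\mathbf R^d$. Let $p(u)$ list the monomials in $u$ of degree at most $d$, including $1$. Our measures will be invariant under signed permutations. An invariant polynomial in $y$ of degree at most $2d$ is a linear combination of the entries of $p(u)$, so it suffices to match $\mathsf E\,p(u)$.

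Choose a smooth, compactly supported vector function $\psi$ with $\mathsf E[p(Z)\psi(Z)^T]=I$ for $Z\sim N(0,I_d)$. For example, multiply $p$ by a bump function and by the inverse of the resulting Gram matrix. By the central limit theorem, $\mathsf E_\gamma[p(u)\psi(u)^T]=I+o(1)$.

*Matching on shells.* Let $\sigma_\rho$ be $\gamma$ conditioned on $\|y\|_\infty=\rho$, and put $\zeta=b^{2d}/\sqrt r$. Let $F$ be an entry of $p$ or of $p\psi^T$. We claim that, for $\ln r\le\rho\le b$, the difference $\mathsf E_{\sigma_\rho}F(u)-\mathsf E_\gamma F(u)$ and its first two derivatives in $\rho$ are $O(\zeta)$.

Under $\sigma_\rho$, the vector $u$ is distributed as $r^{-1/2}H(\rho)+u'$, where $u'$ comes from $r-1$ Gaussians conditioned on $[-\rho,\rho]$. Removing this conditioning changes the expectation and its two derivatives by at most $r^{O(1)}e^{-\rho^2/4}=o(\zeta)$. Indeed, differentiating the limits of integration produces $O(r^2)$ terms, each with a factor $e^{-\rho^2/2}$. Without the conditioning, $u'$ has bounded moments, and $H,H',H''$ are $O(b^{2d})$ on $[-b,b]$. The claim follows from the chain rule and the mean value theorem.

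Consequently, the linear system
$$\mathsf E_{\sigma_\rho}[p(u)(1+\psi(u)\cdot v)]=\mathsf E_\gamma\,p(u)$$
has a solution $v_1(\rho)$ with $v_1,v_1',v_1''=O(\zeta)$.

*Matching on the central cube.* Let $\chi$ be a smooth step rising from $0$ at $\ln r$ to $1$ at $\rho_0$. Put
$$v(\rho)=\chi(\rho)v_1(\rho)+(1-\chi(\rho))v_0,\qquad\omega(\rho)=(\rho-\ln r+1)_+^2.$$
Let $\gamma'$ be the probability measure proportional to $e^{-\omega(\|y\|_\infty)}\gamma$ on $\|y\|_\infty\le\rho_0$. Choose the constant vector $v_0$ so that
$$\mathsf E_{\gamma'}[p(u)(1+\psi(u)\cdot v(\|y\|_\infty))]=\mathsf E_\gamma\,p(u).$$
The region $\|y\|_\infty>\ln r-1$ has superpolynomially small Gaussian measure. So this is a linear system with matrix $I+o(1)$ and right side $o(\zeta)$, and $v_0=o(\zeta)$.

Now define
$$f(y)\ \propto\ e^{-\omega(\|y\|_\infty)}\big(1+\psi(u(y))\cdot v(\|y\|_\infty)\big)\,\mathbf 1_{\|y\|_\infty\le b}.$$
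The moments match on the central cube and on each larger shell, which gives (a). The normalizing constant and the middle factor are both $1+o(1)$. This gives $f\le2$ and, since $\omega(b)\le b^2$, also (b).

*Logconcavity.* On $[0,b]\times[-b,b]^r$ consider
$$\Psi(\rho,y)=\omega(\rho)+\tfrac12\|y\|^2-\ln\big(1+\psi(u(y))\cdot v(\rho)\big).$$
The first two derivatives of $u$ have operator norm $O(b^{2d})$. So the last term has gradient and Hessian $O(\zeta b^{4d})=o(1)$. For $\rho\le\ln r$ that term does not depend on $\rho$, and for $\rho\ge\ln r-1/2$ we have $\omega'\ge1$ and $\omega''=2$. Thus $\Psi$ is convex, and nondecreasing in $\rho$. Hence $\Psi(\|y\|_\infty,y)$ is convex, and $\nu$ is logconcave. □

PROOF OF THEOREM 2. Take $d=7a$, $c=1/(600a^2)$, $l=2r+1$ and $N=n-r-1$. Let $W$ be a uniformly random $r\times N$ matrix with orthonormal rows. An example is a triple $(t,s,x)$. The pair $(t,s)$ is uniform on $[-1,1]^{1+r}$, and $x\in\mathbf R^N$ is independent of it, with density $f(Wx)$ relative to $\gamma$. This distribution is logconcave with mean zero. The positive region is
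$$\|s\|_\infty\le t,\qquad\|Wx\|_\infty\le bt.$$
It is an intersection of $4r=k$ homogeneous halfspaces whose normals span $l$ dimensions.

Let $D_W$ be the labeled distribution obtained by declaring every point with $t<\rho_0/b$ negative. This changes labels with probability at most
$$(\rho_0/b)^r\le b^{-r/2}\le\tfrac12\lceil l^{cl}\rceil^{-a}.\tag{6}$$
Let $D_0$ be obtained from $D_W$ by replacing $x$ with an independent Gaussian. It does not depend on $W$.

Fix $(t,s)$ and a label. The difference between the densities of $D_W$ and $D_0$, relative to $\gamma$, has the form $F_W(x)=F(Wx)$ with $|F|\le2$. By Lemma 6(a), $F$ is orthogonal to all polynomials of degree at most $2d$. For an independent copy $W'$, the Hermite expansion gives $|\langle F_W,F_{W'}\rangle|\le4\|W'W^T\|^{2d}$. The entries of $W'W^T$ are inner products of independent random unit vectors, so $\mathsf E\|W'W^T\|^{4d}=O((r^2/N)^{2d})$. For any function $|\phi|\le1$, the Cauchy–Schwarz inequality now gives
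$$\mathsf E\langle\phi,F_W\rangle^2=\langle\phi\otimes\phi,\ \mathsf E\,F_W\otimes F_W\rangle\le\big(\mathsf E\langle F_W,F_{W'}\rangle^2\big)^{1/2}=O\big((r^2/N)^d\big).$$
Averaging over $(t,s)$ and summing over the labels, we find that every query $\phi$ satisfies
$$\mathsf E_W\,|\mathsf E_{D_W}\phi-\mathsf E_{D_0}\phi|=O\big((r^2/N)^{d/2}\big)\le n^{-7a/3}.$$

Run the algorithm with answers computed from $D_0$, and regard the error of its hypothesis as one more query. By Markov's inequality, with probability $1-o(1)$ all $n^a+1$ answers are within $n^{-a}/2$ of their values under $D_W$. The answers are then legal in case (b). By (6), they are also legal for the clean distribution in case (a).

Under $D_0$, the event that $1/4\le t\le1/2$ and $\|s\|_\infty\le1/4$ has probability $4^{-r}/8$. On this event, by Lemma 6(b), each label has conditional probability at least $e^{-2b^2}$ given the point. So the true error of the hypothesis is at least
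$$4^{-r}e^{-2b^2}/8-n^{-a}-b^{-r/2}>3^{-l}.\qquad\square$$

## 5. Discussion

The mass near the apex lets a convex program halve the uncertainty about a normal, at every scale and in spite of corrupted data. The lower bound shows the other side: once an $l^{-\Omega(l)}$ fraction of the examples near the apex is hidden or relabeled, statistical queries can no longer learn with a fixed exponent of $n$.

We have not optimized the absolute exponents, which are large, and Theorem 2 applies only to statistical query algorithms. We leave open whether the factor $k$ and the logarithms can be removed from the error, giving $l^{O(l)}\eta$ for every convex cone.
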